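# Path-Length Bounds for Bandits against an Adaptive Adversary: The Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-length bounds express the regret of a bandit algorithm in terms of how much the losses move between rounds. A bound in terms of the sum of the movements is known for adaptive adversaries. A stronger bound, in terms of the sum $V_2$ of their squares, was recently proven for oblivious adversaries. We show that the stronger bound is impossible against an adaptive adversary, and we find the rate that replaces it. For $N$ arms and $T\ge N^3$ rounds, the minimax regret is $\sqrt{NV_2}+N^{5/7}V_2^{2/7}T^{1/7}$, up to logarithmic factors and an additive $N^2$ term. In particular, with two arms and $V_2\le 1$, adaptivity raises the regret from logarithmic to $T^{1/7}$. We determine the corresponding rate for every power $q\geq 1$ of the movements. One algorithm attains all of these rates simultaneously, with high probability and without knowing the path length.

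## 1. Introduction

The adversarial multi-armed bandit problem is a game of $T$ rounds over $N$ arms. On round $t$, an adversary sets a loss vector $\mathbf l_t=(l_{1,t},\ldots,l_{N,t})\in[0,1]^N$ while a learner draws an arm $I_t$. The learner suffers the loss $l_{I_t,t}$ and observes nothing else. Its *regret* after $n$ rounds and its *pseudo-regret* are
$$R_n=\max_k\sum_{t=1}^n(l_{I_t,t}-l_{k,t}),\qquad \overline R_n=\max_k\,\mathbb E\sum_{t=1}^n(l_{I_t,t}-l_{k,t})\le \mathbb ER_n .$$
An *oblivious* adversary fixes all the losses in advance, whereas an *adaptive* one may base $\mathbf l_t$ on $I_1,\ldots,I_{t-1}$. For both types, the worst-case regret is $\sqrt{NT}$ up to logarithmic factors (Auer et al., 2002).

Better guarantees are possible when the losses change slowly. Let $v_1=0$ and $v_t=\|\mathbf l_t-\mathbf l_{t-1}\|_\infty$ for $t\ge2$. For $q\ge1$, define the *path length of order $q$* as
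$$V_q=\sum_{t=1}^Tv_t^q .$$
With full information, the horizon in the regret bound may be replaced by the second-order path length $V_2$ (Chiang et al., 2012). For bandits, the first path-length bounds were given by Wei and Luo (2018). Bubeck et al. (2019) then obtained a pseudo-regret of $\widetilde O(N+\sqrt{NV_1})$ against adaptive adversaries. These are first-order bounds, and $V_1$ may be about $\sqrt T$ when $V_2=1$. Both works left open whether a second-order bound, $\widetilde O(\mathrm{poly}(N)\sqrt{1+V_2})$, is achievable with bandit feedback. Zhang (2026) answered this question for oblivious adversaries, with a bound of $\widetilde O(N+\sqrt{NV_2})$.

### 1.1 The Adaptive Case

We consider the question for adaptive adversaries, the setting in which the first-order bound of Bubeck et al. (2019) holds. To our knowledge, the best available guarantee in terms of $V_2$ comes from substituting $V_1\le\sqrt{TV_2}$ into that bound, which gives $\widetilde O(N+\sqrt N(TV_2)^{1/4})$. The best available lower bound is the oblivious one.

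Adaptivity matters because of the way path-length bounds are obtained. When a learner sees that one arm is better than another, it exploits the difference before the difference disappears. This profit pays for the variance of its loss estimates. An oblivious adversary can deny the profit only by moving the losses all the time. An adaptive adversary can save its movement for the few rounds that follow the play of a rarely chosen arm.

### 1.2 Summary of Results

For $0\le V\le T$ and $q\ge1$, define
$$Q_q(V)=\max\{V,\,V^{2/q}T^{1-2/q}\},\qquad A_q(V)=N\left(\frac VN\right)^{\frac{2}{3q+1}}T^{\frac{q-1}{3q+1}} .$$
The quantity $Q_q(V)$ bounds $V_2$ when $V_q\le V$, and it governs the regret against oblivious adversaries. The quantity $A_q(V)$ turns out to be the additional cost of adaptivity.

We give an algorithm that, with probability at least $1-\delta$, satisfies
$$R_T=\widetilde O\left(N^2+\sqrt{NV_2}+\inf_{q\ge1}A_q(V_q)\right)$$
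against any adaptive adversary (Theorem 4). The path lengths in this bound are the realized ones, and the algorithm needs no information about them.

We prove that for $T\ge N^3$, an adaptive adversary restricted to $V_q\le V$ can force a pseudo-regret of $\Omega(N+\sqrt{NQ_q(V)}+A_q(V))$ on any learner (Theorem 8). The two bounds match up to logarithmic factors, apart from the additive terms $N$ and $N^2$.

For $q=2$ the rate is $\sqrt{NV}+N^{5/7}V^{2/7}T^{1/7}$, so the answer to the question is negative for adaptive adversaries. The two types of adversary are polynomially separated for every $1<q<\infty$. The separation vanishes at both ends of this range. For $q=1$ this was known. At the other end, we show that if every single movement is at most $\varepsilon$, then our algorithm has regret $\widetilde O(N^2+\varepsilon\sqrt{NT})$.

### 1.3 Related Work

Our algorithm builds on that of Bubeck et al. (2019). They use the log-barrier regularizer (Foster et al., 2016; Wei and Luo, 2018), subtract the last observed loss from the current one before importance weighting, and bias play toward the last arm played. We keep the first two elements and the idea of paying for variance with a bias. Our bias is different: it moves probability between pairs of arms, often over many rounds.

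Zhang (2026) shows that the algorithm of Bubeck et al. already has a second-order bound against oblivious adversaries. That proof uses the fact that $\mathbf l_t$ does not depend on $I_{t-1}$. Our lower bound shows that the result cannot be extended to adaptive adversaries by any algorithm. Second-order bounds are also known when two losses are observed per round (Chiang et al., 2013).

Bubeck et al. (2019) separate the two types of adversary in their dependence on $N$, for first-order path length measured in the $L_1$ norm. Their adversary resamples the loss of an arm whenever it is played. Ours also resamples, but from a very skewed distribution and with slow transitions. This yields a separation in $T$ already for two arms.

The devices that make our bounds hold with high probability are adapted from earlier work. We bias the estimate of the played arm by an amount that depends on its observed deviation from a baseline, as Gofer and Gilboa (2020) do with a different formula. We also give a bonus to an arm whose weight reaches a new minimum. Bonuses of this kind appear in Foster et al. (2020) and Zimmert and Lattimore (2022), and they play the role of the increasing learning rates of Lee et al. (2020).

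### 1.4 Outline

Section 2 fixes notation. Section 3 contains the algorithm and its analysis, and Section 4 specializes the bound to several types of loss sequences. The lower bounds are proven in Section 5, and Section 6 concludes. Two standard tools are stated in the appendix.

## 2. Miscellaneous Notation

We assume that $2\le N\le T$ and that $T$ is known. Vectors are written in bold, $\mathbf e_i$ is the $i$th unit vector, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. The probability simplex is $\Delta_N$, the indicator of an event $E$ is $\mathbb I\{E\}$, and $a_+=\max\{a,0\}$. We write $\mathbb E_t$ for expectation conditioned on everything that precedes the draw of $I_t$, including $\mathbf l_t$. For a confidence parameter $\delta\in(0,1)$ we set
$$\Lambda=\log(8NT^2/\delta)>4 .$$
The notation $\widetilde O$ hides powers of $\Lambda$. All other hidden constants are universal.

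## 3. Bandits with Probability Transfers

Our algorithm, LBT (log-barrier with transfers), has one free parameter $\alpha$, where $0<\alpha\le\alpha_0=1/(512N\Lambda)$. From it we derive
$$\eta=\frac{\alpha}{640\Lambda},\qquad\gamma=16\Lambda\eta,\qquad\mu=64\Lambda\alpha,\qquad\theta=\min\left\{1,\frac1{\sqrt{\alpha^3T}}\right\},\qquad\beta=8\mu\theta .$$
Note that $\mu\le 1/(8N)$ and $\beta\le1/N$.

The algorithm maintains a log-barrier distribution $\mathbf x_t$ and plays a perturbation of it. Suppose the loss observed on round $s$ exceeds the loss observed on an adjacent round by $g_s$. The algorithm then schedules a *transfer* of probability $\alpha g_s$ from the worse arm to the better one. If the losses stay put, this earns $\alpha g_s^2$. An arm can give up only a fraction of its weight on each round, so the transfer may have to be spread over time.

For an arm of very small weight, this would take too long. Such an arm is called *light*. When a light arm is played, it receives a *loan* of probability $\alpha$, from which it pays for the whole transfer in one round. Loans are prepaid: on every round, each light arm gives up an amount equal to its expected loan. Arms whose probability is currently inflated by the perturbation are also treated as light.

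---

**Algorithm LBT**

**Parameters:** $\alpha\in(0,\alpha_0]$, $\delta\in(0,1)$.

Let $\widetilde{\mathbf L}_0=\mathbf 0$, $c_0=0$, and $m_{i,0}=1/N$ for every $i$. For each round $t=1,\ldots,T$:

1. Let $\mathbf x_t=\arg\min_{\mathbf x\in\Delta_N}\{\mathbf x\cdot\widetilde{\mathbf L}_{t-1}-\frac1\eta\sum_i\log x_i\}$, let $h_t\in\arg\max_ix_{i,t}$, and let $m_{i,t}=\min\{m_{i,t-1},x_{i,t}\}$.

2. Let $\mathbf f_t$ be the sum of the vectors scheduled for round $t$. If $f_{i,t}\ge-x_{i,t}/4$ for all $i$, set $\mathbf y_t=\mathbf x_t+\mathbf f_t$. Otherwise set $\mathbf y_t=\mathbf x_t$.

3. Define the set of light arms $S_t=\{i\ne h_t: x_{i,t}<\beta\text{ or }y_{i,t}>2x_{i,t}\}$, and let
$$\mathbf p_t=\mathbf y_t-\frac{\alpha}{1+\alpha}\sum_{i\in S_t}y_{i,t}(\mathbf e_i-\mathbf e_{h_t}).$$

4. Draw $I_t$ from $\mathbf p_t$, observe $c_t=l_{I_t,t}$, and let $d_t=c_t-c_{t-1}$. Set $\widetilde{\mathbf L}_t=\widetilde{\mathbf L}_{t-1}+\widetilde{\mathbf l}_t$, where
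$$\widehat l_{i,t}=\frac{d_t\,\mathbb I\{I_t=i\}}{p_{i,t}},\qquad \widetilde l_{i,t}=\widehat l_{i,t}-\gamma x_{i,t}\widehat l_{i,t}^{\,2}-\frac1{4\eta}\left(\frac1{m_{i,t}}-\frac1{m_{i,t-1}}\right).$$

5. If $t\ge3$, process round $s=t-1$. Let $s'\in\{s-1,s,s+1\}$ minimize $c_{s'}$, and set $J_s=I_{s'}$ and $g_s=c_s-c_{s'}$.
   - If $I_s\in S_s$, set $n_s=1$ and schedule the loan $\alpha(\mathbf e_{I_s}-\mathbf e_{h_s})$ for round $s+2$.
   - If $I_s\notin S_s$, set $n_s=1+\lfloor\mu g_s/x_{I_s,s}\rfloor$.
   - In both cases, schedule the transfer $\frac{\alpha g_s}{n_s}(\mathbf e_{J_s}-\mathbf e_{I_s})$ for each of the rounds $s+2,\ldots,s+n_s+1$.

---

The entries of every scheduled vector sum to zero, so $\mathbf y_t$ and $\mathbf p_t$ are probability vectors. For $i\in S_t$ we have $p_{i,t}=y_{i,t}/(1+\alpha)$. Steps 2 and 3 ensure that $p_{i,t}\ge x_{i,t}/2$ for all $i$, and therefore
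$$|x_{i,t}\widehat l_{i,t}|\le2|d_t|\,\mathbb I\{I_t=i\}.\tag{1}$$

We start with some deterministic properties of the log-barrier update. Denote $a_{i,t}=1-m_{i,t}/m_{i,t-1}\in[0,1)$. Since $a_{i,t}>0$ implies $x_{i,t}=m_{i,t}$, we have
$$x_{i,t}\widetilde l_{i,t}=x_{i,t}\widehat l_{i,t}-\gamma(x_{i,t}\widehat l_{i,t})^2-\frac{a_{i,t}}{4\eta}.\tag{2}$$

**Lemma 1** *For every $i$ and $t$, the following hold.*

*(i) $|x_{i,t+1}/x_{i,t}-1|\le12\eta$.*

*(ii) $(\mathbf x_t-\mathbf x_{t+1})\cdot\widetilde{\mathbf l}_t\le36\eta d_t^2+\frac1{4\eta}\sum_ja_{j,t}$.*

*(iii) $\log(x_{i,t}/x_{i,t+1})\le\eta\frac{x_{i,t}}{p_{i,t}}\mathbb I\{I_t=i\}+20N\eta x_{i,t}$.*

**Proof** Let $\rho_{i,t}=x_{i,t+1}/x_{i,t}-1$, and let $\kappa_t$ be the norm of the vector with entries $\eta x_{i,t}\widetilde l_{i,t}$. By (1) and (2),
$$\kappa_t\le3\eta|d_t|+\|\mathbf a_t\|/4 .$$
The optimality conditions for $\mathbf x_t$ and $\mathbf x_{t+1}$ give a scalar $\nu_t$ such that for all $i$,
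$$\frac1{x_{i,t+1}}-\frac1{x_{i,t}}=\eta\widetilde l_{i,t}+\nu_t.\tag{3}$$
Multiplying by $x_{i,t}-x_{i,t+1}$ and summing over $i$ yields
$$\frac{\|\boldsymbol\rho_t\|^2}{1+\|\boldsymbol\rho_t\|}\le\sum_i\frac{\rho_{i,t}^2}{1+\rho_{i,t}}=\eta(\mathbf x_t-\mathbf x_{t+1})\cdot\widetilde{\mathbf l}_t\le\|\boldsymbol\rho_t\|\kappa_t.\tag{4}$$
Thus $\|\boldsymbol\rho_t\|\le2\kappa_t$ whenever $\kappa_t\le1/2$.

We have $\mathbf a_1=\mathbf 0$, and $m_{i,t}\le x_{i,t}$ implies $a_{i,t+1}\le|\rho_{i,t}|$. By induction, $\kappa_t\le6\eta$ and $\|\boldsymbol\rho_t\|\le12\eta$ for all $t$, which proves (i). By (4), $(\mathbf x_t-\mathbf x_{t+1})\cdot\widetilde{\mathbf l}_t\le2\kappa_t^2/\eta\le 36\eta d_t^2+\|\mathbf a_t\|^2/(4\eta)$, which proves (ii).

For (iii), multiply (3) by $x_{i,t}$ to get
$$x_{i,t}/x_{i,t+1}-1=\eta x_{i,t}\widetilde l_{i,t}+\nu_tx_{i,t}.$$
By (i), the left side is at most $14\eta$ in absolute value. Taking $i=h_t$, for which $x_{i,t}\ge1/N$, shows that $|\nu_t|\le N(14\eta+\kappa_t)\le20N\eta$. The claim now follows from $\log z\le z-1$ and $\widetilde l_{i,t}\le\mathbb I\{I_t=i\}/p_{i,t}$. ∎

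Next we collect the probabilistic facts that we need. We call $W_s=\{s,\ldots,s+n_s+1\}$ the *window* of round $s$, and define
$$z_{i,t}=l_{i,t}-c_{t-1},\qquad X_t=\mathbb I\{I_t\in S_t\}(l_{I_t,t}-l_{h_t,t}),\qquad U_t=(\mathbf p_t-\mathbf x_t)\cdot\widehat{\mathbf l}_t+\alpha X_t .$$
We have $\mathbb E_t\widehat l_{i,t}=z_{i,t}$. By the prepayment in step 3, it follows that
$$\mathbb E_tU_t=(\mathbf p_t-\mathbf x_t)\cdot\mathbf l_t+\alpha\sum_{i\in S_t}p_{i,t}(l_{i,t}-l_{h_t,t})=(\mathbf y_t-\mathbf x_t)\cdot\mathbf l_t.\tag{5}$$

**Lemma 2** *With probability at least $1-\delta/T$, the following hold for all arms $i$ and all rounds $s,t,n\le T$.*

*(i) If $s\le t$ and $(t-s)x_{i,s}\le3$, then $x_{i,t}\ge x_{i,s}/2$. Moreover, $m_{i,T}\ge1/(4T)$.*

*(ii) $\widetilde L_{i,n}\le\sum_{t\le n}z_{i,t}+N/(4\eta)$.*

*(iii) At most $3\Lambda$ rounds $s\le t-3$ satisfy $t\in W_s$. In particular, $t$ lies in at most $4\Lambda$ windows.*

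*(iv) $\mathbf y_t=\mathbf x_t+\mathbf f_t$.*

*(v) $\sum_{t\le n}\mathbb I\{I_t\in S_t\}\le2\sum_{t\le n}\sum_{j\in S_t}p_{j,t}+\Lambda$.*

*(vi) $\sum_{t\le n}(U_t-\mathbb E_tU_t)\le8\eta\sum_{t\le n}d_t^2+\Lambda/\eta$.*

**Proof** We apply Lemma 10 of the appendix $NT$ times in (i), $2NT$ times in (ii), $T$ times in (iii), and once in each of (v) and (vi). The total failure probability is at most $4NTe^{-\Lambda}\le\delta/T$.

*(i)* The variables $x_{i,\tau}\mathbb I\{I_\tau=i\}/(2p_{i,\tau})$ lie in $[0,1]$ and have conditional means $x_{i,\tau}/2$. We apply Lemma 10(b) to them from every starting round $t_1$. Together with Lemma 1(iii), this gives for all $t_1<t$ that
$$\log\frac{x_{i,t_1}}{x_{i,t}}\le2\eta\Lambda+21N\eta\sum_{\tau=t_1}^{t-1}x_{i,\tau}.$$
Suppose that $(t-s)x_{i,s}\le3$ and $x_{i,t}<x_{i,s}/2$. Let $t_1$ be the last round in $[s,t)$ with $x_{i,t_1}\ge x_{i,s}$. By this choice and Lemma 1(i), $x_{i,\tau}\le2x_{i,s}$ for $t_1\le\tau<t$. We obtain $\log2\le2\eta\Lambda+126N\eta$, which is false for our $\eta$.

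For the second claim, let $s$ be the first round with $x_{i,s}\le1/T$, if there is one. By Lemma 1(i) and $N\le T$, we have $x_{i,s}\ge1/(2T)$. The first claim then applies to every later round.

*(ii)* For $1\le j\le2T$, let $\mathcal T_j$ be the set of rounds with $2^{-j}\le x_{i,t}<2^{1-j}$, and let $\lambda=\gamma2^{-j}$. Membership in $\mathcal T_j$ is determined before $I_t$ is drawn. On these rounds $\lambda\le\gamma x_{i,t}$, so $|\lambda\widehat l_{i,t}|\le1/2$ by (1). Since $e^{b-b^2}\le1+b$ for $b\ge-1/2$,
$$\mathbb E_t\exp\left(\lambda(\widehat l_{i,t}-\gamma x_{i,t}\widehat l_{i,t}^{\,2}-z_{i,t})\right)\le(1+\lambda z_{i,t})e^{-\lambda z_{i,t}}\le1 .$$
By Lemma 10(a), the sum of $\widehat l_{i,t}-\gamma x_{i,t}\widehat l_{i,t}^{\,2}-z_{i,t}$ over the rounds $t\le n$ in $\mathcal T_j$ is at most $2^j\Lambda/\gamma$.

Every index $j$ that occurs by round $n$ satisfies $2^j<2/m_{i,n}\le8T$, and so it is in the range considered. Summing over these indices gives at most $4\Lambda/(\gamma m_{i,n})=1/(4\eta m_{i,n})$. The last term in the definition of $\widetilde l_{i,t}$ telescopes to $-(1/m_{i,n}-N)/(4\eta)$, and the claim follows.

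*(iii)* Fix $t$. If $s\le t-3$ and $t\in W_s$, then $n_s-1\ge t-s-2\ge1$. This implies the event
$$E_s=\left\{I_s\notin S_s\ \text{ and }\ x_{I_s,s}\le\frac{\mu}{t-s-2}\right\}.$$
An arm $j$ that triggers $E_s$ differs from $h_s$, because $\mu<1/N$. It therefore has $p_{j,s}=y_{j,s}\le2x_{j,s}$. Hence $\mathbb E_s\mathbb I\{E_s\}\le2N\mu/(t-s-2)\le1/(t-s-2)$. These bounds sum to at most $1+\log T\le\Lambda$, so by Lemma 10(b) at most $3\Lambda$ of the events occur. The only other windows that may contain $t$ are those of $t-2$, $t-1$, and $t$.

*(iv)* Consider a transfer scheduled for round $t$ by a round $s$ with $I_s=i\notin S_s$. We have $(t-s)x_{i,s}\le(n_s+1)x_{i,s}\le2+\mu\le3$. By (i), the amount taken from arm $i$ is
$$\frac{\alpha g_s}{n_s}\le\frac{\alpha x_{i,s}}{\mu}\le\frac{x_{i,t}}{32\Lambda}.$$
By (iii), all such transfers together take at most $x_{i,t}/8$.

The only other vectors scheduled for round $t$ come from $s=t-2$, if $I_s\in S_s$. Their sum is $\alpha(1-g_s)\mathbf e_{I_s}+\alpha g_s\mathbf e_{J_s}-\alpha\mathbf e_{h_s}$. It takes probability only from $h_s$. Since $x_{h_s,t}\ge1/(2N)$ by (i), the amount taken is at most $\alpha\le x_{h_s,t}/8$. The test in step 2 is therefore passed.

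*(v)* This is Lemma 10(b) applied to $\mathbb I\{I_t\in S_t\}$.

*(vi)* We have $\mathbb E_td_t^2=\sum_jp_{j,t}z_{j,t}^2\ge z_{h_t,t}^2/(2N)$ and $|X_t|\le|d_t-z_{h_t,t}|$. Hence $\mathbb E_tX_t^2\le5N\,\mathbb E_td_t^2$. In addition,
$$|(\mathbf p_t-\mathbf x_t)\cdot\widehat{\mathbf l}_t|=|d_t|\cdot|1-x_{I_t,t}/p_{I_t,t}|\le|d_t| .$$
It follows that $|U_t|\le2$ and $\mathbb E_tU_t^2\le(2+10N\alpha^2)\mathbb E_td_t^2\le3\mathbb E_td_t^2$.

Let $\xi_t=\eta(U_t-\mathbb E_tU_t)-8\eta^2d_t^2$. Then $\xi_t\le1$ and
$$\mathbb E_t\xi_t^2\le(6\eta^2+128\eta^4)\mathbb E_td_t^2\le-\mathbb E_t\xi_t .$$
Since $e^b\le1+b+b^2$ for $b\le1$, we get $\mathbb E_te^{\xi_t}\le1$, and Lemma 10(a) applies. ∎

We bound the regret through a quantity that the learner can compute, which will later allow it to tune $\alpha$. Let $\mathbf u_k=(1-\frac1T)\mathbf e_k+\frac1{NT}\mathbf 1$, and define
$$\widehat R_n=\sum_{t\le n}d_t-\min_k\mathbf u_k\cdot\widetilde{\mathbf L}_n,\qquad\psi_t=v_t^2+(v_t-\theta)_+ .$$

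**Theorem 3** *Against any adaptive adversary, with probability at least $1-\delta/T$, LBT satisfies for all $n\le T$ that*
$$R_n\le\widehat R_n+\frac N{4\eta}+1\qquad\text{and}\qquad\widehat R_n\le\frac{6N\Lambda}\eta+56\Lambda\alpha\sum_{t\le n}\psi_t .$$

**Proof** We assume the event of Lemma 2 and fix $n$. For every $k$, it holds that $c_t-l_{k,t}\le d_t-\mathbf u_k\cdot\mathbf z_t+1/T$. Summing over $t$ and using Lemma 2(ii) gives the first inequality.

For the second, we begin with the sequence $\mathbf x_t$. Lemma 11 of the appendix gives
$$\sum_{t\le n}(\mathbf x_{t+1}-\mathbf u_k)\cdot\widetilde{\mathbf l}_t\le\frac{N\log T}{\eta}.$$
By (1) and (2), $\mathbf x_t\cdot(\widehat{\mathbf l}_t-\widetilde{\mathbf l}_t)\le4\gamma d_t^2+\sum_ia_{i,t}/(4\eta)$. By Lemma 2(i), $\sum_{t\le n}a_{i,t}\le\log(m_{i,0}/m_{i,n})\le\Lambda$. Combining these with Lemma 1(ii), we have for every $k$ that
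$$\sum_{t\le n}\mathbf x_t\cdot\widehat{\mathbf l}_t-\mathbf u_k\cdot\widetilde{\mathbf L}_n\le\frac{3N\Lambda}{2\eta}+(36\eta+4\gamma)\sum_{t\le n}d_t^2 .$$
Now, $d_t=\mathbf p_t\cdot\widehat{\mathbf l}_t=\mathbf x_t\cdot\widehat{\mathbf l}_t+U_t-\alpha X_t$. Using (5), parts (iv) and (vi) of Lemma 2, and $44\eta+4\gamma\le\alpha/8$, we obtain
$$\widehat R_n\le\frac{2N\Lambda}\eta+\frac\alpha8\sum_{t\le n}d_t^2+F,\qquad\text{where }F=\sum_{t\le n}(\mathbf f_t\cdot\mathbf l_t-\alpha X_t).\tag{6}$$

Call a round $s\le n$ *settled* if $2\le s\le n-2$ and $W_s\subseteq\{1,\ldots,n\}$. By Lemma 2(iii), at most $3\Lambda+4\le4\Lambda$ rounds are unsettled. Let $G$ be the sum of $g_s^2$ over the settled rounds. Let $\bar g_s=g_s$ if $s$ is settled, and $\bar g_s=1$ otherwise. The definition of $g_s$ gives $|d_t|\le\max\{\bar g_{t-1},\bar g_t\}$ for $2\le t\le n$, and also $|d_1|\le\bar g_1$. Therefore
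$$\frac\alpha8\sum_{t\le n}d_t^2\le\frac\alpha4\sum_{s\le n}\bar g_s^2\le\frac{\alpha G}4+\alpha\Lambda.\tag{7}$$

To bound $F$, we attribute to round $s$ the term $-\alpha X_s$ and the cost, up to round $n$, of the vectors it schedules. An unsettled round contributes at most $3\alpha$.

Let $s$ be settled, and let $D_s=\sum_{\tau\in W_s}v_\tau$. On every round $t$ of its transfer, $l_{J_s,t}\le c_s-g_s+D_s$ and $l_{I_s,t}\ge c_s-D_s$. The whole transfer thus costs at most $\alpha(-g_s^2+2g_sD_s)$.

If $I_s\notin S_s$ then $x_{I_s,s}\ge\beta$, and otherwise $n_s=1$. In both cases, $(n_s-1)\theta\le g_s/8$. Separating the first three rounds of $W_s$ from the remaining $n_s-1$, we get
$$2g_sD_s\le2g_s(v_s+v_{s+1}+v_{s+2})+\frac{g_s^2}4+2\sum_{\tau\in W_s}(v_\tau-\theta)_+\le\frac{g_s^2}2+12\sum_{\tau\in W_s}\psi_\tau ,$$
where the last step uses $2gb\le g^2/4+4b^2$ and the Cauchy–Schwarz inequality.

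If $I_s\notin S_s$, there is no loan and $X_s=0$. Otherwise, the loan and the term $-\alpha X_s$ together contribute
$$\alpha(l_{I_s,s+2}-l_{h_s,s+2})-\alpha(l_{I_s,s}-l_{h_s,s})\le2\alpha(v_{s+1}+v_{s+2})\le4\alpha\theta+2\alpha\sum_{\tau\in W_s}\psi_\tau .$$
Let $M=\sum_{t\le n}\mathbb I\{I_t\in S_t\}$. Since every round lies in at most $4\Lambda$ windows, summing over $s$ gives
$$F\le-\frac{\alpha G}2+56\Lambda\alpha\sum_{t\le n}\psi_t+4\alpha\theta M+12\alpha\Lambda.\tag{8}$$

It remains to bound $M$. Every $i\in S_t$ satisfies $p_{i,t}\le y_{i,t}\le\beta+2(f_{i,t})_+$. Adding up the loans and the transfers, we also have
$$\sum_{t\le n}\sum_i(f_{i,t})_+\le\alpha M+\alpha\sum_{s\le n}\bar g_s\le\alpha\left(M+\sqrt{TG}+4\Lambda\right).$$
Lemma 2(v) now gives $M\le2N\beta T+4\alpha(M+\sqrt{TG}+4\Lambda)+\Lambda$, and hence
$$M\le4N\beta T+8\alpha\sqrt{TG}+3\Lambda .$$
Since $\beta=512\Lambda\alpha\theta$ and $\theta^2T\le\alpha^{-3}$, it follows that
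$$4\alpha\theta M\le\frac{8192N\Lambda}\alpha+32\sqrt{\alpha G}+12\alpha\Lambda\le\frac{13N}{\eta}+\frac{\alpha G}4+1024+12\alpha\Lambda.\tag{9}$$

When (7), (8), and (9) are substituted into (6), the terms in $G$ cancel. We are left with
$$\widehat R_n\le\frac{2N\Lambda}\eta+\frac{13N}\eta+1024+25\alpha\Lambda+56\Lambda\alpha\sum_{t\le n}\psi_t .$$
Since $\Lambda>4$ and $1/\eta>10^7$, the first four terms sum to at most $6N\Lambda/\eta$. ∎

### 3.1 Unknown Path Length

The best value of $\alpha$ depends on the movements $v_t$, which the learner does not see. It does see $\widehat R_n$, and this suffices for a doubling trick.

Define LBT.D as follows. Start LBT with $\alpha=\alpha_0$. Whenever the current run reaches a round with $\widehat R_n>7N\Lambda/\eta$, stop it after that round and start a fresh run with $\alpha$ halved. All runs use the same $T$ and $\delta$.

**Theorem 4** *Against any adaptive adversary, with probability at least $1-\delta$, LBT.D satisfies simultaneously for all $q\ge1$ that*
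$$R_T=O\left(N^2\Lambda^3+\Lambda^2\sqrt{NV_2}+\Lambda^2A_q(V_q)\right).$$

**Proof** Conditioned on the preceding history, each run faces an adaptive adversary, whose losses we may extend to $T$ rounds by repeating the last vector. There are at most $T$ runs, so Theorem 3 holds for all of them with probability at least $1-\delta$.

Before the last round of a run, we have $\widehat R_n\le7N\Lambda/\eta$. The regret of the run is therefore at most
$$\frac{7N\Lambda}\eta+\frac N{4\eta}+2\le\frac{8N\Lambda}\eta=\frac{5120N\Lambda^2}\alpha .$$
The total regret is at most the sum of the regrets of the runs. It is thus $O(N\Lambda^2/\alpha')$, where $\alpha'$ is the parameter of the last run. If $\alpha'=\alpha_0$, this is $O(N^2\Lambda^3)$.

Otherwise, the run with $\alpha=2\alpha'$ was stopped. By Theorem 3, it has $56\Lambda\alpha\sum_t\psi_t>N\Lambda/\eta$, which implies $\alpha^2\sum_t\psi_t>2N$. For $v\in[0,1]$, the quantity $(v-\theta)_+$ is zero if $\theta=1$, and it is at most $v^q\theta^{1-q}$ in any case. Hence
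$$\sum_t\psi_t\le V_2+(\alpha^3T)^{(q-1)/2}\,V_q .$$
It follows that $\alpha^2V_2>N$ or $\alpha^{(3q+1)/2}T^{(q-1)/2}V_q>N$. In the first case $N/\alpha<\sqrt{NV_2}$, and in the second $N/\alpha<A_q(V_q)$. ∎

## 4. Special Cases

For $q=1$ we have $A_1(V_1)=\sqrt{NV_1}$ and $V_2\le V_1$. Theorem 4 then gives the leading term of Bubeck et al. (2019), now for the actual regret and with high probability, at the price of a larger additive term and more logarithms.

For $q=2$ we obtain the following.

**Corollary 5 (second-order path length)** *With probability at least $1-\delta$, LBT.D satisfies*
$$R_T=\widetilde O\left(N^2+\sqrt{NV_2}+N^{5/7}V_2^{2/7}T^{1/7}\right).$$

For fixed $N$, this equals the oblivious rate $\widetilde O(\sqrt{V_2})$ as soon as $V_2\ge T^{2/3}$.

At the other end of the range, the adversary is limited on each round separately. It can then no longer save its movement for the rounds where it matters most.

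**Corollary 6 (bounded steps)** *If $v_t\le\varepsilon$ for all $t$, then with probability at least $1-\delta$, LBT.D satisfies $R_T=\widetilde O(N^2+\varepsilon\sqrt{NT})$.*

**Proof** We have $V_q\le T\varepsilon^q$ for every $q$. As $q\to\infty$, $A_q(T\varepsilon^q)$ tends to
$$N\varepsilon^{2/3}T^{1/3}=(N^2)^{1/3}(\varepsilon\sqrt{NT})^{2/3}\le N^2+\varepsilon\sqrt{NT}.$$
The claim follows because Theorem 4 holds for all $q$ at once, with the same constant. ∎

For comparison, the first-order bound gives $\sqrt{\varepsilon NT}$ in this scenario. The term $\varepsilon\sqrt{NT}$ is necessary, as is seen by scaling a worst-case loss sequence by $\varepsilon$.

## 5. Lower Bounds

We now show that the term $A_q(V)$ is unavoidable. In the construction, the loss of an arm usually rests slightly below its mean, and occasionally it climbs slowly to a much higher value. The rare high values make the mean hard to estimate. A learner that finds an arm in its usual state cannot profit from this, since the adversary removes the small advantage on the next round.

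**Lemma 7** *Let $r\ge1$ and $w\ge2$ be integers, and let $T\ge\max\{N^3,128r^3w^2\}$. For every learner there is an adaptive adversary that always satisfies $\max_tv_t\le1/w$ and $V_1\le9Nr^2$, and forces $\overline R_T\ge Nr/1024$.*

**Proof** Set
$$\phi=\frac1w,\qquad K=r^2w,\qquad\epsilon=\frac1{4rw},\qquad\zeta=\frac\epsilon{16}.$$
Arm 1 always has loss $1/4$. Every other arm $i$ has coins $B_{i,1},\ldots,B_{i,K}\in\{0,1\}$, all drawn independently, and goes through consecutive cycles starting on round 1. During its $j$th cycle, its loss is
$$l_{i,t}=\frac14+\zeta+o_{i,t},\qquad o_{i,t}=\frac{k_{i,t}}{2w}(B_{i,j}-\phi).$$
The *level* $k_{i,t}\in\{0,\ldots,w\}$ evolves as follows.

- A cycle begins with a *hidden stage*, in which the levels are $1,2,\ldots,w,w,w,\ldots$. This stage ends with the first round on which the arm is played.
- If $B_{i,j}=0$, the cycle ends with the hidden stage. If $B_{i,j}=1$, it continues with a *descent*, in which the level drops by one per round until it reaches zero.
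- After completing $K$ cycles, or $8r^2$ cycles with $B_{i,j}=1$, the arm *retires*. From then on, $o_{i,t}=0$.

All losses lie in $[0,1]$. Within a cycle, $o_{i,t}$ changes by at most $1/(2w)$ per round. On the first and last rounds of a cycle, $|o_{i,t}|\le1/(2w)$. Thus $v_t\le1/w$.

The total movement of an arm is at most the sum, over its cycles, of twice the largest $|o_{i,t}|$ in the cycle. This amount is at most $1/w$ for a cycle with coin 0, and at most $1$ for a cycle with coin 1. Each arm therefore moves by at most $K/w+8r^2=9r^2$, and $V_1\le9Nr^2$.

Let $\mathbb P^{(1)}$ be the law under which all coins have mean $\phi$. For $i\ge2$, let $\mathbb P^{(i)}$ be the same law except that the coins of arm $i$ have mean $\phi-\epsilon$. The rule that turns coins into losses is the same under all of these laws.

Let $\mathcal H_t$ consist of the learner's internal randomness and its observations before round $t$. A coin affects no observation until its hidden stage ends, and at that point it is revealed. Hence $\mathcal H_t$ determines $I_t$ and the stage and level of every arm. Given $\mathcal H_t$, the coin of an arm in a hidden stage still has its original distribution.

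Under $\mathbb P^{(1)}$, every play of an arm $i\ge2$ has conditional expected loss at least $1/4+\zeta$. Suppose that each such arm is played at least $K/8$ times in expectation. Then the pseudo-regret with respect to arm 1 is at least
$$\frac{(N-1)\zeta K}8=\frac{(N-1)r}{512}\ge\frac{Nr}{1024},$$
and we are done.

Otherwise, fix an arm $i\ge2$ with fewer than $K/8$ expected plays. Let $E$ be the event that it is played at least $K$ times or that $\sum_jB_{i,j}\ge8r^2$. By Markov's inequality, $\mathbb P^{(1)}(E)\le1/4$. The relative entropy of $\mathbb P^{(i)}$ with respect to $\mathbb P^{(1)}$ is at most $K\epsilon^2/(\phi(1-\phi))\le1/8$. Pinsker's inequality then gives $\mathbb P^{(i)}(E)\le1/2$.

From here on we work under $\mathbb P^{(i)}$. Call a round a *plateau* round if arm $i$ is in a hidden stage at level $w$. Outside $E$, the arm never retires, and each of its cycles has at most $2w$ rounds that are not plateau rounds. Since $2wK\le T/2$, the expected number of plateau rounds is at least $T/4$. The expected number of descent rounds is at most $wK\phi=K$.

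The conditional mean of $o_{i,t}$ given $\mathcal H_t$ is $-\epsilon/2$ on plateau rounds, at most $1/2$ on descent rounds, and at most $0$ on all other rounds. Therefore
$$\mathbb E\sum_{t=1}^T\left(l_{i,t}-\frac14\right)\le\zeta T-\frac{\epsilon T}8+\frac K2=-\zeta T+\frac K2 .$$
The learner's conditional expected loss can be below $1/4$ only when it plays arm $i$ in a hidden stage. This happens at most $K$ times, and each time the difference is at most $\epsilon/2\le1/2$. Since $\zeta T\ge2K$, we conclude that
$$\overline R_T\ge\zeta T-K\ge\frac{\zeta T}2=\frac{T}{128rw}.$$
Finally, $r^2w\le(r^3w^2)^{2/3}\le T^{2/3}$, so $T/(rw)\ge rT^{1/3}\ge Nr$. ∎

**Theorem 8** *Let $T\ge N^3$, $q\ge1$, and $0<V\le T$. For every learner there is an adaptive adversary that always satisfies $V_q\le V$ and forces*
$$\overline R_T=\Omega\left(N+\sqrt{NQ_q(V)}+A_q(V)\right).$$

**Proof** It suffices to force each of the three terms separately.

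For the first term, give a uniformly random arm the constant loss 0, and give all other arms the constant loss 1. The path length is zero, and the learner's expected loss before it finds the good arm is at least $(N-1)/2$.

For the second term, we use Theorem 5.1 of Auer et al. (2002). It implies that for every learner and every $n\ge N$, some fixed sequence of $n$ loss vectors in $[0,1]^N$ causes an expected regret of at least $\sqrt{Nn}/20$. If $V\ge N$, we use such a sequence with $n=\lfloor V\rfloor$ and follow it with zero losses, which gives $\Omega(\sqrt{NV})$. If $V<N$, the same bound follows from the first term. We may also take $n=T$ and scale the losses by $(V/T)^{1/q}$, which gives $\Omega(\sqrt{NV^{2/q}T^{1-2/q}})$. In each case $V_q\le V$.

For the third term, let $\bar r=A_q(V)/N$ and $\bar w=\sqrt{T/\bar r^3}$. These satisfy
$$N\bar r^2\bar w^{1-q}=V .$$
If $\bar r<8$, then $A_q(V)<8N$. If $\bar w\le1$, then $A_q(V)=N\bar r\le\sqrt{NV}$. Both cases are already covered.

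Otherwise, apply Lemma 7 with $r=\lfloor\bar r/8\rfloor\ge\bar r/16$ and $w=\lceil\bar w\rceil\in[2,2\bar w]$. Its condition holds because $128r^3w^2\le\bar r^3\bar w^2=T$. The resulting adversary has
$$V_q\le w^{1-q}V_1\le9Nr^2\bar w^{1-q}\le V,$$
and it forces $\overline R_T\ge A_q(V)/2^{14}$. ∎

If $V_q\le V$, then $V_2\le Q_q(V)$. For $q\le2$ this holds because $v_t\le1$, and for $q\ge2$ it follows from Hölder's inequality. Taking $\delta=1/T$ in Theorem 4, we arrive at the following.

**Corollary 9 (minimax regret)** *Let $T\ge N^3$, $q\ge1$, and $0<V\le T$. Over adaptive adversaries with $V_q\le V$, both the minimax pseudo-regret and the minimax expected regret are*
$$\Omega\left(N+\sqrt{NQ_q(V)}+A_q(V)\right)\qquad\text{and}\qquad\widetilde O\left(N^2+\sqrt{NQ_q(V)}+A_q(V)\right).$$

The bounds match up to logarithmic factors for every fixed $N$. They also match in their dependence on $N$ whenever $Q_q(V)\ge N^3$ or $V^2T^{q-1}\ge N^{3q+3}$.

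To compare the two types of adversary, take $N=2$ and choose $V$ so that $Q_q(V)=1$. Against oblivious adversaries, the expected regret is then $O(\log T)$ (Zhang, 2026, Theorem 3.1). Against adaptive adversaries it is, up to logarithmic factors, $T^{(q-1)/(3q+1)}$ for $1<q\le2$ and $T^{1/(3q+1)}$ for $q\ge2$. The exponent is largest at $q=2$, where it equals $1/7$.

## 6. Conclusion

We showed that second-order path-length bounds with only logarithmic dependence on the horizon are impossible for bandits against an adaptive adversary. We identified the correct rate for path lengths of every order, and gave one algorithm that attains all of these rates with high probability.

Two gaps remain. The additive term is $N^2$ in the upper bound and $N$ in the lower bound, and we have not optimized the logarithmic factors. Our lower bound also assumes $T\ge N^3$, and the dependence on $N$ may be different for shorter games.

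## Appendix A. Additional Claims

**Lemma 10** *Let $\xi_1,\ldots,\xi_T$ be random variables such that $\xi_t$ is determined by the end of round $t$. Each of the following conclusions holds with probability at least $1-e^{-\Lambda}$.*

*(a) If $\mathbb E_te^{\xi_t}\le1$ for all $t$, then $\sum_{t\le n}\xi_t\le\Lambda$ for all $n$.*

*(b) If $\xi_t\in[0,1]$ for all $t$, then $\sum_{t\le n}\xi_t\le2\sum_{t\le n}\mathbb E_t\xi_t+\Lambda$ for all $n$.*

**Proof** Part (a) is Ville's maximal inequality for the nonnegative supermartingale $\exp(\sum_{t\le n}\xi_t)$. For (b), we have $\mathbb E_te^{\xi_t}\le1+2\mathbb E_t\xi_t\le e^{2\mathbb E_t\xi_t}$, so (a) applies to $\xi_t-2\mathbb E_t\xi_t$. ∎

**Lemma 11 (be the leader)** *For every $\mathbf u\in\Delta_N$ with positive entries and every $n$, the iterates of LBT satisfy*
$$\sum_{t\le n}(\mathbf x_{t+1}-\mathbf u)\cdot\widetilde{\mathbf l}_t\le\frac1\eta\sum_i\log\frac1{Nu_i}.$$

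**Proof** Let $\Phi_t$ be the minimum value in step 1 of round $t$, so that $\Phi_1=(N\log N)/\eta$. Evaluating the objective of round $t$ at $\mathbf x_{t+1}$ gives $\Phi_{t+1}\ge\Phi_t+\mathbf x_{t+1}\cdot\widetilde{\mathbf l}_t$. Sum over $t$, and use $\Phi_{n+1}\le\mathbf u\cdot\widetilde{\mathbf L}_n-\frac1\eta\sum_i\log u_i$. ∎

## References

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Sébastien Bubeck, Yuanzhi Li, Haipeng Luo, and Chen-Yu Wei. Improved path-length regret bounds for bandits. In *Conference on Learning Theory*, 2019.

Chao-Kai Chiang, Tianbao Yang, Chia-Jung Lee, Mehrdad Mahdavi, Chi-Jen Lu, Rong Jin, and Shenghuo Zhu. Online optimization with gradual variations. In *Conference on Learning Theory*, 2012.

Chao-Kai Chiang, Chia-Jung Lee, and Chi-Jen Lu. Beating bandits in gradually evolving worlds. In *Conference on Learning Theory*, 2013.

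Dylan J. Foster, Zhiyuan Li, Thodoris Lykouris, Karthik Sridharan, and Éva Tardos. Learning in games: Robustness of fast convergence. In *Advances in Neural Information Processing Systems*, 2016.

Dylan J. Foster, Claudio Gentile, Mehryar Mohri, and Julian Zimmert. Adapting to misspecification in contextual bandits. In *Advances in Neural Information Processing Systems*, 2020.

Eyal Gofer and Guy Gilboa. Experts with lower-bounded loss feedback: A unifying framework. arXiv preprint, 2020.

Chung-Wei Lee, Haipeng Luo, Chen-Yu Wei, and Mengxiao Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In *Advances in Neural Information Processing Systems*, 2020.

Chen-Yu Wei and Haipeng Luo. More adaptive algorithms for adversarial bandits. In *Conference on Learning Theory*, 2018.

Mengxiao Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026.

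Julian Zimmert and Tor Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. In *Conference on Learning Theory*, 2022.
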